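# Volume Scores Are Universal for Data Reliability Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which judgments about data quality can be supported by a score that never sees the truth? In the model of Chen, Feng, Kattuman, and Yu, a score sees only reported labels and the outcomes of an unknown experiment. We answer the question for all reliability orderings that rank the truth above its slightly noisy copies. If any score preserves such an ordering under all full-rank experiments, then, up to ties, so does a *volume score*: a norm of the maximal minors of the joint distribution of reports and outcomes. With at least as many outcomes as labels, a volume score is a Gram determinant reweighted by the reported label frequencies. The theorem assumes no continuity or invariance, and it extends to finite-sample scores. It yields a cycle criterion for scorability and an explicit list of the maximal scorable orderings. We also show that the top-$k$ volume dominates every other singular-value criterion.

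## 1 Introduction

An insurer auditing diagnoses and a platform buying annotations both need to rank datasets whose correct labels they cannot see. They also need different rankings. One may count all errors equally, while the other cares mostly about a few costly confusions. Each would like to know whether its own ranking can be implemented, and by which score.

Chen et al. [2026] formalized this problem. They proved that the Gram determinant score preserves several reliability orderings, gave examples of orderings that cannot be preserved, and conjectured that other singular-value criteria are useful scores as well. This leaves a basic question: can a different score guarantee comparisons that the determinant cannot?

We show that, in their setting, the only useful freedom is a weight on the reported label frequencies, apart from the breaking of ties. Our contributions are as follows.

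- We identify an obstruction to scoring, a cycle of comparisons with gain above one. It applies to scores of the joint distribution and to scores computed from finite data. (Section 3)
- We prove that this is the only obstruction up to ties, and that in its absence a volume score works. This holds for all finite label and observation spaces, including those where the Gram determinant is identically zero. (Section 4.1)
- We list all maximal scorable orderings for linearly independent experiments. (Section 4.2)
- We identify the strongest singular-value criterion. We also show that each additional outcome makes more orderings scorable, until outcomes are as numerous as labels. (Section 4.3)
- We find the exact approximation threshold of every distance ordering at small error rates. (Section 4.4)

The reason is geometric. Replacing one report by another applies a linear map to the observed distribution. A score that penalizes noise must also penalize every rotation combined with enough shrinking. Rotations let us spread a map's stretching evenly over all directions, after which only its effect on volume remains.

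### 1.1 Related Work

The closest work is Chen et al. [2026]. Their uniqueness result (Proposition 4.3) assumes that the score is continuous, homogeneous, and *experiment agnostic*, meaning that it ranks reports identically under all experiments. We assume none of these properties, and we conclude that agnosticism costs nothing for linearly independent experiments. Their impossibility results (Proposition 3.1) concern particular orderings and scores of the joint distribution.

Determinant scores come from the determinant mutual information of Kong [2024], which Xu et al. [2019] applied to noisy labels. Aznag et al. [2026] show that it is the unique binary mutual information with an unbiased estimator from four or five samples. Kong [2026] shows that polynomial dependence measures satisfying the data processing inequality lie in the square of the ideal of maximal minors. These results constrain the formula of a polynomial score, whereas ours constrain the guarantees of arbitrary scores. The volume mutual information of Kong [2022] measures a set of distributions and is a different notion from our volume scores.

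Our statement resembles the theorem of Roberts [1979], in which an unrestricted domain forces one family of mechanisms. The cycle criterion is analogous to that of Rochet [1987]. We borrow the construction of a norm from a bounded semigroup [Rota and Strang, 1960] and the tensorization of maximal correlation [Witsenhausen, 1975]. Lemma B.2 is in the spirit of work on matrix semigroups with nonempty interior [San Martin and Tonelli, 1995], but we prove it directly.

## 2 Model

### 2.1 Basic Setup

True data $x$ and reported data $\hat x$ lie in $[d]^N$, where $d\ge2$. An *experiment* is a column-stochastic matrix $P$ whose rows are indexed by a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. Observations $y_n\sim P_{x_n}$ are drawn independently. Put
$$k=\min(d,|\mathcal Y|),\qquad r=k-1,$$
and let $\mathcal P$ be the set of experiments of rank $k$. For $|\mathcal Y|\ge d$, these are the linearly independent experiments of Chen et al.

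The *misreport matrix* is $Q(i,j)=\frac1N\#\{n:x_n=i,\ \hat x_n=j\}$, so its entries are rational. The true frequencies are $q=Q\mathbf 1$ and the reported frequencies are $p=Q^\top\mathbf 1$. A *frequency vector* is a positive rational probability vector, and $D_p$ is the diagonal matrix with diagonal $p$.

The joint distribution of observations and reports is $J=PQ$. Its Gram determinant is $\Gamma(J)=\det(J^\top J)$.

### 2.2 Reliability Orderings

A *comparison* is a pair $(Q,Q')$ of invertible misreport matrices with the same true frequencies. We write $p,p'$ for their reported frequencies. An *ordering* $\succ$ is any set of comparisons. It need not be complete or transitive.

**Definition 2.1.** An ordering is *truthful* if, for some $\eta\in(0,1/2)$, it contains every *noise comparison*
$$D_p\succ D_pT.$$
Here $p$ is any frequency vector, and $T$ is any rational row-stochastic matrix with positive entries and $T(i,i)>1-\eta$ for all $i$. The ordering is *truthful at $p$* if this holds for the given $p$ and all such $T$ with $T^\top p=p$.

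The exact match and Blackwell orderings are truthful. So is every distance ordering on a class that contains all matrices with small error rates.

To handle ties, define $Q^{(s)}=sQ+(1-s)qp^\top$. For $s<1$, this dilutes the report with random labels and keeps its frequencies.

**Definition 2.2.** A comparison $Q\succ Q'$ is *stable* if $Q^{(s)}\succ Q'$ or $Q\succ Q'^{(1/s)}$ for some rational $s\in(0,1)$. An ordering is stable if all its comparisons are.

Noise comparisons are stable. So are comparisons defined by finitely many strict inequalities between continuous functions.

### 2.3 Reliability Scoring

A *partial-knowledge* score is an arbitrary real function $S(J)$. A *detail-free* score is an arbitrary real function $S(\hat x,y)$, defined for every $N$.

**Definition 2.3.** An ordering is *scorable* if some score preserves it in at least one of the following senses.

1. **With partial knowledge.** $S(PQ)>S(PQ')$ for all $P\in\mathcal P$ and $Q\succ Q'$.
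2. **Consistently.** For all $P\in\mathcal P$ and $Q\succ Q'$, we have $\Pr[S(\hat x,y)>S(\hat x',y)]\to1$ as $N\to\infty$, along every sequence of datasets whose misreport matrices converge to $Q$ and $Q'$.
3. **In expectation.** There is a constant $b$ such that, for all large $N$, we have $\mathbb E S(\hat x,y)>\mathbb E S(\hat x',y)$ in both of these cases:
   - $Q\succ Q'$ and $P\in\mathcal P$;
   - $\hat x=x$, the report $\hat x'$ has exactly one error, each label occurs at least $b$ times in both, and $P\in\mathcal P$ has distinct columns.

The third sense is the finite-sample definition of Chen et al., together with a weak form of their exact match guarantee. The single-error requirement can be met. Let $N_j$ count the reports of label $j$, and consider
$$\sum_j\frac1{N_j-1}\sum_{n\ne n':\,\hat x_n=\hat x_{n'}=j}\mathbf 1[y_n=y_{n'}].$$
Its expectation is $\sum_n\|P_{x_n}\|^2$ minus a positive combination of the terms $\|P_{x_n}-P_{x_{n'}}\|^2$ over equally labeled pairs. It therefore meets the requirement with $b=2$.

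## 3 Impossibility Results from Cycles

For a comparison $(Q,Q')$, the matrix $M=Q^{-1}Q'$ turns $PQ$ into $PQ'$ under every experiment. It satisfies
$$M\mathbf 1=\mathbf 1,\qquad p^\top M=p'^\top. \tag{1}$$
Hence right multiplication by $M$ preserves the space $H$ of row vectors in $\mathbb R^d$ with sum zero. We call the restriction $g$ of $M$ to $H$ the *transfer* of the comparison.

**Definition 3.1.** A *chain* from $p_1$ to $p_{\ell+1}$ is a sequence $Q_t\succ Q'_t$, $t=1,\dots,\ell$, in which $Q_t$ and $Q'_t$ have reported frequencies $p_t$ and $p_{t+1}$. Its transfer is $g_1\cdots g_\ell$. It is a *cycle at $p_1$* if $p_{\ell+1}=p_1$. The *gain* of a cycle is the product of the $r$ largest moduli of the eigenvalues of its transfer.

Only the frequencies must match along a chain, so $Q'_t$ need not equal $Q_{t+1}$. When $|\mathcal Y|\ge d$, the gain is simply $\prod_t|\det Q'_t|/|\det Q_t|$.

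**Theorem 3.2.** *If an ordering is truthful at $p$ and has a cycle at $p$ with gain greater than one, then it is not scorable.*

The key idea is to repeat the cycle until its gain is very large, and then to insert noise comparisons that act as rotations. The number of rotations does not grow with the number of repetitions, so the accumulated gain pays for their shrinking. The result is a closed loop of joint distributions, each of which must score above the next.

For detail-free scores, the proof also gives a finite list of instances with independently sampled records. For every $N$, every score misranks one of them with probability at least a fixed positive constant. The proof is in Appendix B.

## 4 Volume Scores

Let $\omega(J)$ be the vector of all $k\times k$ minors of $J$.

**Definition 4.1.** A *volume score* has the form $\mathrm{Vol}(J)=\|\omega(J)\|_p$, where the norm depends continuously on the reported frequencies $p$. When $|\mathcal Y|\ge d$, we require the norm to be a multiple $w(p)>0$ of the Euclidean norm. By the Cauchy–Binet formula, in that case
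$$\mathrm{Vol}(J)=w(p)\sqrt{\Gamma(J)}.$$

### 4.1 Universality

The following is our main result.

**Theorem 4.2.** *Let $\succ$ be a truthful ordering. If $\succ$ is scorable, then there is a volume score such that*
$$\mathrm{Vol}(PQ)\ge\mathrm{Vol}(PQ')\qquad\text{for all }P\in\mathcal P\text{ and }Q\succ Q',$$
*with strict inequality on every stable comparison.*

*If $\succ$ is truthful and stable, the following are equivalent:*

1. *Some score preserves $\succ$ with partial knowledge.*
2. *Some detail-free score preserves $\succ$ consistently.*
3. *No cycle has gain greater than one.*
4. *Some volume score preserves $\succ$ with partial knowledge.*

The theorem can also be read as a statement about scores. Take any $S(J)$ that preserves the noise comparisons, and let $\succ$ consist of all comparisons that $S$ makes under every experiment. Then a single volume score reproduces all of them, up to ties.

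When $|\mathcal Y|\ge d$, this volume score ranks reports by $w(p)|\det Q|$ whatever the experiment. Thus experiment agnosticism comes for free. The proofs for this section are in Appendix C.

### 4.2 Maximal Reliability Orderings

Call a positive function $w$ on frequency vectors *admissible* if
$$w(p')\prod_i\min(p_i,p_i')\le w(p)\prod_ip_i\qquad\text{for all }p,p'. \tag{2}$$
Write $Q\succ_wQ'$ when $w(p)|\det Q|>w(p')|\det Q'|$.

**Corollary 4.3.** *Let $|\mathcal Y|\ge d$. Every truthful, stable, scorable ordering is contained in $\succ_w$ for some admissible $w$. These $\succ_w$ are exactly the maximal such orderings. Two of them coincide only if their weights are proportional.*

The Gram determinant corresponds to $w=1$. No stable scorable ordering strictly extends the one it induces.

### 4.3 Singular-Value Criteria and Small Observation Spaces

Let $\mu=J\mathbf 1$, and omit outcomes of probability zero. The whitened matrix
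$$\bar J=D_\mu^{-1/2}(J-\mu p^\top)D_p^{-1/2}$$
has $r$ nonzero singular values $\bar s_1,\dots,\bar s_r$. A *singular-value criterion* is a score $\psi(\bar s_1,\dots,\bar s_r)$, where $\psi$ is symmetric and $\psi(\theta z)$ is nondecreasing in $\theta>0$. This covers the candidates of Chen et al.: maximal correlation, Ky Fan sums, $\chi^2$ mutual information, and their top-$k$ volumes.

**Proposition 4.4.** *If a singular-value criterion preserves an ordering with partial knowledge, then so does the top-$r$ volume $\bar s_1\cdots\bar s_r$.*

This needs neither truthfulness nor stability, and it involves no ties.

Let $\mathcal O_j$ be the family of truthful, stable orderings that are scorable when $|\mathcal Y|=j$.

**Corollary 4.5.** $\mathcal O_2\subsetneq\mathcal O_3\subsetneq\dots\subsetneq\mathcal O_d=\mathcal O_{d+1}=\cdots$.

### 4.4 Distance Orderings

Let $\mathrm{dist}$ be symmetric, zero on the diagonal, and positive elsewhere. Put $\mathrm{err}(Q)=\sum_{i,j}Q(i,j)\,\mathrm{dist}(i,j)$. The *$\alpha$-dist ordering* prefers $Q$ to $Q'$ when $\mathrm{err}(Q)<\alpha\,\mathrm{err}(Q')$.

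Let $\mathcal Q_{q,\eta}$ contain the misreport matrices with true frequencies $q$ and $Q(i,i)>(1-\eta)q_i$ for all $i$. Define
$$\rho_{ij}=\frac{1/q_i+1/q_j}{\mathrm{dist}(i,j)},\qquad \alpha^*=\frac{\min_{i\ne j}\rho_{ij}}{\max_{i\ne j}\rho_{ij}}.$$

**Proposition 4.6.** *Let $|\mathcal Y|\ge d$.*

1. *If $\alpha>\alpha^*$, the $\alpha$-dist ordering on $\mathcal Q_{q,\eta}$ is not scorable for any $\eta\in(0,1/2)$.*
2. *If $\alpha<\alpha^*$, the score $\Gamma(J)/\prod_ip_i$ preserves it for all small enough $\eta$.*

One score is therefore optimal at small error rates for all $q$ and all distances. Chen et al. obtain the factor $1/(4L\Delta)$, where $L$ bounds the ratios of true frequencies and $\Delta$ is the aspect ratio of $\mathrm{dist}$. We always have $\alpha^*\ge1/(L\Delta)$, and equality is possible when $d\ge4$.

## 5 Discussion

**Weak experiments.** Theorem 3.2 uses experiments that are close to uninformative. The model requires guarantees for these, since it assumes only full rank. A designer who knows that the experiment is strong may be able to do more, and our results do not describe that case.

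**Guarantees in expectation.** We prove that the cycle criterion is necessary for preservation in expectation. We do not claim that it is sufficient in that sense, which requires one sample-size threshold for all comparisons. Appendix D shows that Theorem 3.2 becomes false if the single-error requirement is removed from Definition 2.3.

**Scope.** We compare invertible misreport matrices with a common truth. On comparisons that are not stable, the volume score may tie where the original score does not.

## 6 Conclusion

Under an unknown full-rank experiment, a score that prefers truth to noise guarantees no more than some volume score, up to ties. With enough outcomes, designing a reliability score reduces to choosing a weight that satisfies (2). It remains open to find the corresponding classification for experiments of known minimum strength, and for continuous labels.

# Appendix

## A Preliminary: Exterior Powers and Polynomials

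Linear maps act on row vectors from the right. A map of $H$ is *rational* if it sends rational vectors to rational vectors. Such maps are dense. A *rotation* is an orthogonal map with determinant one. Every rotation equals $e^A$ for a skew-symmetric $A$ with $\|A\|\le\pi$.

The exterior power $\Lambda^rg$ sends $v_1\wedge\dots\wedge v_r$ to $v_1g\wedge\dots\wedge v_rg$, and it is multiplicative in $g$. Its operator norm is the product of the $r$ largest singular values of $g$. Its spectral radius is the product of the $r$ largest eigenvalue moduli of $g$. The coordinates of the wedge of the rows of a $k\times d$ matrix are its $k\times k$ minors.

**Lemma A.1 (polarization).** *Partition $[N]$ into classes of sizes $m_1,\dots,m_d$. Let $f(z_1,\dots,z_N)$ be homogeneous of degree $\kappa$, affine in each $z_n\in\mathbb R^r$, and symmetric within classes. Let $\phi(v_1,\dots,v_d)$ be its value when every argument in class $j$ equals $v_j$. Then:*

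1. *$f=0$ if and only if $\phi=0$.*
2. *Changing one argument in class $j$ from $v_j$ to $v_i$ gives the value $\phi+m_j^{-1}(v_i-v_j)\cdot\nabla_j\phi$.*
3. *For bounded $\kappa$ and bounded arguments, $f(z)=\phi(\bar z_1,\dots,\bar z_d)+O(|\phi|/\min_jm_j)$. Here $\bar z_j$ is the mean in class $j$, and $|\phi|$ is the largest absolute coefficient of $\phi$.*

*Proof.* The polynomial $f$ is a combination of monomials averaged over permutations within classes. Distinct averages restrict to distinct monomials in $v$, which gives (1). Symmetry makes the gradient in each argument of class $j$ equal to $\nabla_j\phi/m_j$, which gives (2). Each average samples at most $\kappa$ records without replacement. Sampling with replacement changes it by $O(1/\min_jm_j)$ and yields the monomial in the class means, which gives (3). ∎

## B Proofs and Details in Section 3

Throughout, $\succ$ is truthful at $p_0$, and $\Sigma$ is the semigroup of transfers of cycles at $p_0$. Fix a rational $c\in(1-\eta,1)$. A *frame* is a rational $r\times d$ matrix of rank $r$ whose rows lie in $H$.

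### B.1 Closing a Cycle

**Lemma B.1.** *There are an open set $\mathcal U\subset GL(H)$ and $\epsilon>0$ with two properties. Every rational map in $\mathcal U$ belongs to $\Sigma$. Also, $\theta R\in\mathcal U$ for every rotation $R$ and every $\theta\in(0,\epsilon]$.*

*Proof.* For a map $u$ of $H$, let $T_u$ be the matrix that fixes $p_0^\top$ and acts as $u$ on $H$. Its rows sum to one, and it is rational when $u$ is. The matrix $T_{cI}=cI+(1-c)\mathbf 1p_0^\top$ is positive, with diagonal entries above $1-\eta$. So $cI$ has an open neighborhood $U\subset GL(H)$ whose rational elements are transfers of noise comparisons at $p_0$.

Let $\mathcal U$ be the set of finite products of elements of $U$. It is open. Suppose $h=u_1\cdots u_j\in\mathcal U$ is rational. Move $u_1,\dots,u_{j-1}$ slightly to rational maps, and solve for $u_j$. The new $u_j$ is rational and remains in $U$. Hence $h\in\Sigma$.

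Choose $0<c_1<c_2<1$ and $\delta>0$ such that $se^A\in U$ whenever $s\in[c_1,c_2]$ and $\|A\|\le\delta$. The intervals $[c_1^j,c_2^j]$ with $j\ge\pi/\delta$ eventually overlap, so they cover some $(0,\epsilon]$. For $\theta$ in the $j$th interval and $R=e^A$ with $\|A\|\le\pi$, we have $\theta R=(\theta^{1/j}e^{A/j})^j\in\mathcal U$. ∎

**Lemma B.2.** *Suppose $\sup_{g\in\Sigma}\|\Lambda^rg\|=\infty$. Then for every frame $W$ and every rational $\lambda>0$, some $h\in\Sigma$ satisfies $Wh=\lambda W$.*

*Proof.* Choose $g\in\Sigma$ such that $\sigma:=\|\Lambda^rg\|$ satisfies $\sigma^2\epsilon^{2r+1}\ge\lambda$. Take an orthonormal basis of $H$ whose first $r$ vectors span the rows of $W$. By the singular value decomposition, there are rotations $R,R'$ such that $G=RgR'$ is diagonal in this basis and its first $r$ entries have product $\pm\sigma$.

Let $C$ be a rotation that cyclically permutes the first $r$ basis vectors, up to sign, and fixes the others. The product $\prod_{j=1}^{2r}C^jGC^{-j}$ is diagonal, and each of its first $r$ entries is $\sigma^2$. Merging adjacent rotations gives rotations $R_0,\dots,R_{2r}$ with
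$$WR_0\,g\,R_1\,g\cdots g\,R_{2r}=\sigma^2W.$$
Choose $\theta\le\epsilon$ with $\theta^{2r+1}\sigma^2=\lambda$. Then $u_j=\theta R_j$ lies in $\mathcal U$, and $Wu_0gu_1\cdots gu_{2r}=\lambda W$.

It remains to make the factors rational. Take rational maps $\tilde u_j$ close to $u_j$, and put $Z=W\tilde u_0g\cdots\tilde u_{2r-1}g$. This is a frame. Add to $\tilde u_{2r}$ the rational map
$$Z^\top(ZZ^\top)^{-1}(\lambda W-Z\tilde u_{2r}),$$
which sends $H$ into $H$. After this correction, $Z\tilde u_{2r}=\lambda W$. The correction tends to zero as the approximations improve, so all factors can be kept in $\mathcal U$. They belong to $\Sigma$ by Lemma B.1. ∎

### B.2 Proof of Theorem 3.2

The powers of a cycle with gain above one make $\|\Lambda^rg\|$ unbounded on $\Sigma$, so Lemma B.2 applies. We treat the three senses in turn.

**Partial knowledge.** Fix a frame $W$. Apply Lemma B.2 with $\lambda=1/c$, and append the noise comparison with $T=T_{cI}$. We obtain a cycle $Q_t\succ Q'_t$, $t=1,\dots,\ell$, with $Wg_1\cdots g_\ell=W$. Put $W_t=Wg_1\cdots g_{t-1}$.

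Let $\mu$ be uniform on $\mathcal Y$. Let $E$ be a $|\mathcal Y|\times r$ matrix of rank $r$ with zero column sums. For $\tau>0$, define
$$J_t=\mu p_t^\top+\tau EW_t,\qquad P_t=J_tQ_t^{-1}=\mu\mathbf 1^\top+\tau EW_tQ_t^{-1}. \tag{3}$$
The columns of $P_t$ sum to one, and its entries are positive for small $\tau$. It has rank $k$, because $\mu$ lies outside the column space of $E$ and $p_t^\top\notin H$. Thus $P_t\in\mathcal P$. By (1),
$$P_tQ_t=J_t,\qquad P_tQ_t'=J_{t+1},\qquad J_{\ell+1}=J_1.$$
A score preserving $\succ$ would give $S(J_1)>S(J_2)>\dots>S(J_1)$, which is impossible.

**Consistent scores.** Keep the same loop. Define a law for one true label $x$, two reports $a,a'$, and one observation $y$ by
$$\pi_t(x,a,a',y)=\frac{Q_t(x,a)\,Q'_t(x,a')}{q_t(x)}\,P_t(y,x),$$
where $q_t=Q_t\mathbf 1$. Its $(y,a)$ marginal is $J_t$, and its $(y,a')$ marginal is $J_{t+1}$.

Draw $(y,a_1)\sim J_1$. For $t=1,\dots,\ell$, draw $(x_t,a_{t+1})$ from $\pi_t$ conditioned on $(a_t,y)$. Then $(x_t,a_t,a_{t+1},y)\sim\pi_t$ for every $t$.

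Given $y$, the labels $a_1$ and $a_{\ell+1}$ have the same law $\nu_y$. Let $K_y$ be the transition matrix between them. The last step of the cycle has transition matrix $T_{cI}$, so every entry of $K_y$ is at least $\beta:=\min_{i,j}T_{cI}(i,j)>0$. Hence
$$K_y=\beta\mathbf 1\nu_y^\top+(1-\beta)K'_y,$$
where $K'_y$ is stochastic and preserves $\nu_y$. So $K_y$ has norm at most $1-\beta$ on the mean-zero functions in $L^2(\nu_y)$. Tensor products of these matrices obey the same bound, as one sees by splitting each factor into constants and mean-zero functions.

Take $N$ independent copies, giving reports $\hat x^1,\dots,\hat x^{\ell+1}$ and an observation vector $y$. Condition on $y$, and let $\xi$ be a median of $S(\hat x^1,y)$. The events $\{S(\hat x^1,y)\le\xi\}$ and $\{S(\hat x^{\ell+1},y)\ge\xi\}$ each have probability at least $1/2$. By the norm bound, their covariance is at least $-(1-\beta)/4$. Both therefore occur with probability at least $\beta/4$.

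When both occur, $S(\hat x^t,y)\le S(\hat x^{t+1},y)$ for some $t$. Consequently, for every score and every $N$,
$$\max_t\ \Pr\big[S(\hat x^t,y)\le S(\hat x^{t+1},y)\big]\ge\frac{\beta}{4\ell}. \tag{4}$$
Under $\pi_t$, the two empirical misreport matrices converge almost surely to $Q_t$ and $Q'_t$. Given the true labels and the two reports, the observations follow $P_t$. For a consistent score, dominated convergence would make each probability in (4) tend to zero. This is a contradiction.

**Scores in expectation.** Suppose $S$ preserves $\succ$ in expectation with constant $b\ge1$, and put $B=(d-1)b$. We extract from $S$ polynomials of degree at most $B$, and then let $N$ grow.

Averaging $S$ over permutations of the records retains its guarantees, so assume that it is invariant under them. Use only experiments supported on $k$ fixed outcomes. Describe a distribution on those outcomes by its first $r$ probabilities.

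Fix a large $N$, and let $\mathcal R$ be the set of reports in which every label occurs at least $b$ times. For $\hat x\in\mathcal R$, take its expected score when $y_n\sim z_n$ independently, and subtract the average of this quantity over $\mathcal R$. Call the result $F_{\hat x}(z_1,\dots,z_N)$. This polynomial is affine in each $z_n$ and symmetric within reported classes. The subtraction affects no comparison.

Let $\kappa$ be the least order of vanishing of any $F_{\hat x}$ at any point $(\nu,\dots,\nu)$, where $\nu$ is a positive distribution.

*Step 1: $\kappa\le B$.* Let $x$ contain exactly $b$ copies of each label other than $d$, and let $\hat x$ misreport one record with label $d$. Take a positive experiment $P$ of rank $k$ with distinct columns. Then $F_x-F_{\hat x}$ is nonzero at $(P_{x_n})_n$. This point differs from $(P_d,\dots,P_d)$ in only $B$ arguments. In the Taylor expansion about $(P_d,\dots,P_d)$, a monomial of degree above $B$ involves more than $B$ arguments, so it vanishes at this point. Some monomial of degree at most $B$ must therefore appear.

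*Step 2: leading terms.* Fix $\nu$ attaining $\kappa$, and let $f_{\hat x}$ be the Taylor term of degree $\kappa$ there. These terms are not all zero.

They are unchanged when one vector $u$ is added to all arguments. Indeed, by minimality of $\kappa$, every monomial of $F_{\hat x}((\nu+u+z_n)_n)$ has degree at least $\kappa$ in $z$. Its part of total degree $\kappa$, which is $f_{\hat x}((u+z_n)_n)$, cannot involve $u$.

For a report with count vector $m$, let $\phi_m(v)$ be the polynomial given by Lemma A.1, where $v\in\mathbb R^{r\times d}$. For generic $v$ and small $\tau>0$, the experiment with columns $\nu+\tau v_i$ lies in $\mathcal P$ and has distinct columns. Divide a guaranteed inequality by $\tau^\kappa$, let $\tau\to0$, and use continuity in $v$. Every guaranteed inequality between reports in $\mathcal R$ then gives a weak inequality between their terms $f$ at $(v_{x_n})_n$, for all $v$.

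*Step 3: $\kappa\ge1$, and $\phi_m\ne0$ whenever $\min_im_i\ge B$.* Let $m$ and $m'=m+e_i-e_j$ be count vectors of reports in $\mathcal R$. The single-error guarantee and Lemma A.1(2) give
$$\phi_{m'}\ \ge\ \phi_m+m_j^{-1}(v_i-v_j)\cdot\nabla_j\phi_m. \tag{5}$$
If $\kappa=0$, then (5) makes all the constants $\phi_m$ equal. Their average over $\mathcal R$ is zero, so they all vanish, contrary to Step 2.

Now suppose $\phi_{m'}=0$ and $m_j>B$. Exchanging the roles of $m$ and $m'$ in (5) gives $\phi_m\ge0$. Fix $v$, and let $\chi(\theta)$ be the value of $\phi_m$ with $v_j$ replaced by $v_i+\theta(v_j-v_i)$. Then
$$\chi(\theta)\ge0,\qquad \chi(\theta)-\theta\chi'(\theta)/m_j\le0 .$$
If $\chi\ne0$, the first inequality makes its leading coefficient positive. Since $\deg\chi\le B<m_j$, the second inequality then fails for large $\theta$. Thus $\phi_m(v)=\chi(1)=0$.

Start from a count vector whose entries are all at least $B$. Every count vector of $\mathcal R$ can be reached from it by unit transfers in which each coordinate changes monotonically. Each coordinate that increases becomes larger than $B$. So if $\phi$ vanished at the starting vector, all $\phi_m$ would vanish, contrary to Step 2.

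*Step 4: the limit.* Frames are dense in $H^r$. Choose a finite set $\mathcal W$ of frames on which no nonzero polynomial on $H^r$ of degree at most $B$ vanishes identically. For each $W\in\mathcal W$, Lemma B.2 gives one cycle with $Wh=2W$ and one with $Wh=W/2$. Let $\mathcal F$ be the finite set of reported frequencies on these cycles.

Let $N\to\infty$ through common multiples of the denominators of their misreport matrices. Divide all $\phi_{Np}$, $p\in\mathcal F$, by $\max_{p\in\mathcal F}|\phi_{Np}|$, which is positive by Step 3. Along a subsequence, $\kappa$ is constant and these polynomials converge. The limits $\phi^*_p$ are homogeneous of degree $\kappa$, translation invariant, and not all zero.

For a report with misreport matrix $Q$, the class means of $(v_{x_n})_n$ are the columns of $vQD_p^{-1}$. By Step 2 and Lemma A.1(3), each comparison on our cycles satisfies
$$\phi_p^*(vQD_p^{-1})\ge\phi^*_{p'}(vQ'D_{p'}^{-1})\qquad\text{for all }v.$$
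Define $\Phi_p(W)=\phi_p^*(WD_p^{-1})$ on $H^r$. Taking $v=WQ^{-1}$ gives $\Phi_p(W)\ge\Phi_{p'}(Wg)$.

Following the two cycles chosen for $W\in\mathcal W$ gives $\Phi_{p_0}(W)\ge2^{\pm\kappa}\Phi_{p_0}(W)$. So $\Phi_{p_0}$ vanishes on $\mathcal W$, and hence everywhere. Each $p\in\mathcal F$ lies on a cycle through $p_0$, and transfers are invertible, so $0\ge\Phi_p\ge0$.

Finally, subtracting $vp$ from every column of $v$ puts it in the form $WD_p^{-1}$ with $W\in H^r$. Translation invariance gives $\phi_p^*=0$ for all $p\in\mathcal F$, a contradiction. ∎

## C Proofs and Details in Section 4

### C.1 Proof of Theorem 4.2

By Theorem 3.2, a truthful scorable ordering has no cycle with gain above one. We assume only this cycle condition and construct the volume score.

Fix a frequency vector $p_0$. Then $\|\Lambda^rg\|$ is bounded on $\Sigma$. Otherwise Lemma B.2 would give a cycle with $Wh=2W$, whose gain is at least $2^r$.

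**Connecting frequencies.** Let $c\in(1-\eta,1)$ be rational, and suppose $p'>cp$ entrywise. Then
$$T=cI+\mathbf 1(p'-cp)^\top \tag{6}$$
defines a noise comparison from $p$ to $p'$ with transfer $cI$. Subdividing a segment shows that there is a chain from any frequency vector to any other.

**The norm.** For $\xi\in\Lambda^rH$, put
$$|\xi|_p=\sup\{\|\xi\,\Lambda^rg\|:\ g\text{ is the transfer of a chain from }p\text{ to }p_0\}.$$
Let $g_0$ be the transfer of one fixed chain from $p_0$ to $p$. Every $g$ in the supremum lies in $g_0^{-1}\Sigma$, so the supremum is finite. It is a norm because transfers are invertible.

Prepending a comparison from $p$ to $p'$ with transfer $g$ to a chain shows that
$$|\xi\,\Lambda^rg|_{p'}\le|\xi|_p. \tag{7}$$
For any rational $c\in(1-\eta,1)$ and all $p'$ close enough to $p$, equations (6) and (7) give $c^r|\xi|_p\le|\xi|_{p'}\le c^{-r}|\xi|_p$. So the norm is continuous in $p$.

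**The case $|\mathcal Y|\ge d$.** Here $\Lambda^rH$ is one-dimensional, so $|\xi|_p=w(p)\|\xi\|$ for some $w(p)>0$. By (1), $M$ acts trivially on $\mathbb R^d/H$, and hence $\det g=\det Q'/\det Q$. Thus (7) reads
$$w(p')|\det Q'|\le w(p)|\det Q|.$$
Multiplying by $\sqrt{\det(P^\top P)}$ gives the required inequality.

**The case $|\mathcal Y|<d$.** Write the rows of $J=PQ$ as $\mu_yp^\top+V_y$, with $V_y\in H$. The rows sum to $p^\top$, so
$$\omega(J)=V_1\wedge\dots\wedge V_r\wedge p^\top.$$
Every element of $\Lambda^k\mathbb R^d$ is uniquely of the form $\xi\wedge p^\top+\zeta$, with $\xi\in\Lambda^rH$ and $\zeta\in\Lambda^kH$. Give it the norm $|\xi|_p+\|\zeta\|$, which is continuous in $p$. Then $\mathrm{Vol}(J)=|V_1\wedge\dots\wedge V_r|_p$. By (1), the rows of $PQ'$ are $\mu_yp'^\top+V_yg$. The required inequality follows from (7).

**Strictness.** In both cases, $\mathrm{Vol}(PQ^{(s)})=s^r\,\mathrm{Vol}(PQ)$. Also $\mathrm{Vol}(PQ)>0$, because $PQ$ has rank $k$. For a stable comparison, either alternative in Definition 2.2 gives $s^r\,\mathrm{Vol}(PQ)\ge\mathrm{Vol}(PQ')$. The inequality is therefore strict.

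This proves the first assertion and (3)⇒(4). Theorem 3.2 gives (1)⇒(3) and (2)⇒(3), and (4)⇒(1) is immediate. For (4)⇒(2), evaluate $\mathrm{Vol}$ on the empirical joint distribution, and return zero if some label is never reported. The two empirical distributions converge in probability to $PQ$ and $PQ'$, and $\mathrm{Vol}$ is continuous. ∎

### C.2 Proof of Corollary 4.3

**Necessity of (2).** Theorem 4.2 places a truthful, stable, scorable ordering inside some $\succ_w$. Suppose first that $p'>(1-\eta)p$. Take a misreport matrix $Q$ with marginals $p,p'$ and diagonal entries $\min(p_i,p'_i)$. Its errors go only from shrinking labels to growing labels. It is therefore triangular after reordering, and $\det Q=\prod_i\min(p_i,p'_i)$.

For rational $s<1$ near one, $(D_p,Q^{(s)})$ is a noise comparison. Letting $s\to1$ gives
$$w(p')\le w(p)\prod_{i:\,p_i'<p_i}p_i/p_i',$$
which is (2). For general $p,p'$, subdivide the segment between them. The set of shrinking labels stays fixed, so these bounds telescope.

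**Sufficiency of (2).** An admissible $w$ is continuous, so $\succ_w$ is preserved by a volume score. It is stable because $\det Q^{(s)}=s^{d-1}\det Q$. To prove that it is truthful, it suffices to show
$$0<\det Q<\prod_i\min(p_i,p'_i)$$
for every positive, strictly row diagonally dominant $Q$ with marginals $p,p'$.

Any nonnegative, strictly row diagonally dominant $Q$ has positive determinant. Let $z$ be column $i$ of $Q^{-1}$. If $|z_j|$ were maximal for some $j\ne i$, row $j$ of $Qz=e_i$ would contradict dominance. Row $i$ then shows that $z_i>0$. Hence $z_i>|z_j|$ for all $j\ne i$. Moving mass from entry $(i,j)$ to entry $(i,i)$ therefore increases $\log\det Q$ at rate $z_i-z_j>0$.

Make these moves equally along a directed cycle of positive off-diagonal entries, until one entry vanishes. This preserves both marginals and dominance, and it strictly increases the determinant. Repeat until no such cycle remains. The final matrix is triangular after reordering, so its determinant is at most $\prod_i\min(p_i,p'_i)$. At least one move was made because $Q$ was positive.

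**Maximality.** Put $A=I-\mathbf 1\mathbf 1^\top/d$. For small rational $s>0$, the matrix $qp^\top+sA$ is a misreport matrix with marginals $q,p$ and determinant $s^{d-1}/d$. For fixed $p,p'$, the ratios $|\det Q'/\det Q|$ are thus dense in $(0,\infty)$.

If $\succ_w$ is contained in $\succ_{\tilde w}$, it follows that $w(p)/w(p')\le\tilde w(p)/\tilde w(p')$ for all $p,p'$. Exchanging $p$ and $p'$ shows that the weights are proportional. ∎

### C.3 Proof of Proposition 4.4

Give $H$ the inner product $\langle v,v'\rangle_p=\sum_iv_iv'_i/p_i$. For a comparison $Q\succ Q'$, let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of its transfer $g$, from this inner product to the one for $p'$. Let $W$ have as rows the top $r$ orthonormal singular vectors.

Take $\mu$ and $E$ as in (3), with the columns of $D_\mu^{-1/2}E$ orthonormal. For small positive $z\in\mathbb R^r$, the matrix
$$P=\mu\mathbf 1^\top+ED_zWQ^{-1}$$
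lies in $\mathcal P$. The whitened singular values of $PQ$ are $(z_i)$, and those of $PQ'$ are $(\gamma_iz_i)$. Hence
$$\psi(z_1,\dots,z_r)>\psi(\gamma_1z_1,\dots,\gamma_rz_r)$$
for all small positive $z$. Apply this $r$ times, shifting the coordinates cyclically after each use. By symmetry, $\psi(z)>\psi(\gamma_1\cdots\gamma_r\,z)$ for small $z$. Monotonicity forces $\gamma_1\cdots\gamma_r<1$.

Under any experiment in $\mathcal P$, the whitened matrix of $PQ'$ is that of $PQ$ followed by $g$, written in whitened coordinates. By submultiplicativity of $\|\Lambda^r\cdot\|$, the top-$r$ volume is multiplied by at most $\gamma_1\cdots\gamma_r$. It is positive, so it strictly decreases. ∎

### C.4 Proof of Corollary 4.5

If the product of the $r$ largest eigenvalue moduli is at most one, the next modulus is also at most one. The inclusions therefore follow from the cycle criterion. That criterion is the same for all $|\mathcal Y|\ge d$, which gives the equalities.

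For strictness, fix $2\le k<d$. Let $\succ$ consist of all comparisons with $\gamma_1\cdots\gamma_k<1$, in the notation of Appendix C.3. It is stable, because diluting $Q$ by $s$ divides each $\gamma_i$ by $s$. With $k+1$ outcomes, the top-$k$ volume preserves it.

It is also truthful. A noise matrix can be written $T=(1-\beta)T_1+\beta\mathbf 1p'^\top$, where $\beta>0$, $T_1$ is stochastic, and $p^\top T_1=p'^\top$. By Cauchy–Schwarz, $\langle vT_1,vT_1\rangle_{p'}\le\langle v,v\rangle_p$. Hence $\gamma_1\le1-\beta$.

Let $\Pi$ be the orthogonal projection onto a rational subspace of $H$ of dimension $k-1$. With $A$ as in Appendix C.2 and small rational $s>0$, put
$$Q=\mathbf 1\mathbf 1^\top/d^2+sA,\qquad Q'=\mathbf 1\mathbf 1^\top/d^2+s\big(2\Pi+2^{-k}(A-\Pi)\big).$$
Both matrices have uniform marginals, and $\gamma_1\cdots\gamma_k=1/2$. So $Q\succ Q'$ is a cycle of length one. With $k$ outcomes its gain is $2^{k-1}>1$. Thus $\succ$ belongs to $\mathcal O_{k+1}$ but not to $\mathcal O_k$. ∎

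### C.5 Proof of Proposition 4.6

The ordering is truthful at $q$. Exchanging mass $a$ between labels $i$ and $j$ gives $Q=D_q-a(e_i-e_j)(e_i-e_j)^\top$. Its reported frequencies are $q$, and
$$\det Q=\Big(1-\tfrac12\rho_{ij}\,\mathrm{err}(Q)\Big)\det D_q.$$
Let $\alpha>\alpha^*$. Take a small exchange $Q$ on a pair maximizing $\rho$ and a small exchange $Q'$ on a pair minimizing it, with $\alpha^*<\mathrm{err}(Q)/\mathrm{err}(Q')<\alpha$. Then $Q\succ Q'$ and $0<\det Q<\det Q'$. This is a cycle of length one with gain above one, so Theorem 3.2 proves the first part.

For the second part, let $Q\in\mathcal Q_{q,\eta}$ have total off-diagonal mass $e<\eta$. Expanding about $D_q$ gives
$$-\log\frac{\det(Q)^2}{\prod_ip_iq_i}=\sum_{i\ne j}Q(i,j)\Big(\frac1{q_i}+\frac1{q_j}\Big)+O(e^2).$$
Since $e=O(\mathrm{err}(Q))$, this lies between $(\min\rho-C\eta)\,\mathrm{err}(Q)$ and $(\max\rho+C\eta)\,\mathrm{err}(Q)$ for small $\eta$. The constant $C$ depends only on $q$ and $\mathrm{dist}$.

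If $\alpha<\alpha^*$, then $\alpha(\max\rho+C\eta)<\min\rho-C\eta$ for small $\eta$. So $\mathrm{err}(Q)<\alpha\,\mathrm{err}(Q')$ implies $\det(Q)^2/\prod_ip_i>\det(Q')^2/\prod_ip'_i$. Multiplying by $\det(P^\top P)$ completes the proof. ∎

## D The Single-Error Requirement

Let $d=|\mathcal Y|=4$, and take
$$Q=\frac1{41}\begin{pmatrix}8&2&0&1\\0&8&2&0\\0&0&8&2\\0&0&0&10\end{pmatrix},\qquad Q'=\frac1{41}\begin{pmatrix}8&3&0&0\\0&7&0&3\\0&0&10&0\\0&0&0&10\end{pmatrix}.$$
They have equal true frequencies and equal reported frequencies $p=(8,10,10,13)/41$. Let $\succ$ consist of $(Q,Q')$ and the noise comparisons from $p$ to $p$. It is truthful at $p$ and has a cycle of gain $5600/5120>1$. Nevertheless, one score ranks all its comparisons correctly in expectation, under every $P\in\mathcal P$.

Only sizes $N=41u$ occur. A *transversal* of a report is a list of four records with reported labels $1,2,3,4$. Its value is the determinant of the four indicator vectors of its observations. Let the score be the sum, over all sequences of $8u$ disjoint transversals, of the product of their values.

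As in the expansion of Frongillo [2026], a transversal has expected value $\pm\det P$ if its true labels are distinct, and zero otherwise. Disjoint transversals have independent values.

For a triangular misreport matrix, only transversals made of correct records contribute. Hence $Q$ has positive expected score. The matrix $Q'$ has expected score zero, because it has only $7u$ correct records with label 2.

Now take true data with frequencies $p$. The truthful report collects $\det(P)^{8u}>0$ from every sequence of $8u$ disjoint true transversals, and any report collects at most this much from each. Every true transversal extends to such a sequence. A noisy report gives one label to two records with different true labels, so it loses at least one sequence. Its expected score is therefore strictly smaller.
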